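# Fault-Tolerant Rounding for Experimental Design: A Rademacher Complexity Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu, Li, Singh and Wang showed that a fractional experimental design in dimension $p$ can be rounded to $k$ points at a loss of $1+\varepsilon$, in all standard optimality criteria at once, when $k\ge Cp/\varepsilon^2$. Their guarantee assumes that every selected experiment returns a usable observation.

We prove that the same budget suffices when an adversary deletes observations after seeing the design. Every fractional design of size $k$ can be rounded to a set of $k+O(\sqrt{pk}+p)$ points with the following property: each deletion from the set is matched by a deletion from the fractional design that is no larger and leaves no more information. One unweighted set thus serves every number of deletions, every monotone criterion, and every loss that is a nondecreasing concave function of the squared residual. The overhead is of optimal order even without deletions.

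We attain this size in polynomial time for criteria with a tractable relaxation, including ones that are not functions of the information matrix. For linear regression we obtain the entire guarantee in polynomial time with one additional logarithm.

# 1 Introduction

Let $M_1,\dots,M_n$ be positive semidefinite (PSD) $p\times p$ matrices, where $M_i$ is the information provided by experiment $i$. In linear regression $M_i=x_ix_i^\top$. Higher ranks describe experiments with several responses. For $s\in[0,1]^n$ write $\Sigma(s)=\sum_i s_iM_i$ and $|s|=\sum_i s_i$. The exact and fractional designs with budget $k$ are

$$\mathcal S_k=\{s\in\{0,1\}^n:|s|\le k\},\qquad \mathcal C_k=\{s\in[0,1]^n:|s|\le k\}.$$

Given an optimality criterion $f$, we study the value of a design after its worst $t$ failures:

$$F_t(s)=\sup\big\{f(\Sigma(s-\tau)):\ 0\le\tau\le s,\ |\tau|\le t\big\}.\tag{1.1}$$

For an exact design, (1.1) covers the deletion of any $t$ selected points. We ask how large $k$ must be before every $\pi\in\mathcal C_k$ can be rounded to an exact design that is nearly as good, for all $f$ and all $t$ simultaneously.

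The case $t=0$ is the rounding theorem of [1]. That theorem controls only $\Sigma(s)$, which does not even determine $F_1(s)$. Already for $p=1$, a design can have large information and owe all of it to one point.

## 1.1 Motivations

**Missing observations.** Patients leave trials and sensors fail. Designs that tolerate such losses have been studied since the 1970s [7, 8]. The number of failures is seldom known in advance, so one wants a single design for every $t$.

**Outliers.** The number of corrupted responses that a regression estimator can withstand is governed by $\min_{\theta\ne0}\#\{i\in S:\langle x_i,\theta\rangle\ne0\}$, where $S$ is the design [18]. This is the least number of deletions that makes the information matrix singular.

**Losses other than the square.** Under a loss $\phi$, a design separates two parameters with difference $\theta$ by the amount $\sum_i s_i\phi(\langle x_i,\theta\rangle)$. For the absolute loss or the Huber loss this is not determined by $\Sigma(s)$.

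## 1.2 Notations, Assumptions and Our Main Results

We write $\succeq$ for the PSD order and $\langle A,B\rangle=\operatorname{tr}(AB)$. Sets are identified with their indicator vectors. Scalar functions act on vectors coordinatewise. The letter $C$ denotes absolute constants that may change between occurrences. Algorithms take rational input.

As in [1], a criterion $f$, with values in $[0,\infty]$, is assumed to satisfy:

- (A1) $f(A)\ge f(B)$ whenever $A\preceq B$;
- (A2) $f(\lambda A)\le f(A)/\lambda$ for $\lambda\in(0,1)$.

This includes A/D/T/E/V/G-optimality and their Bayesian versions.

**Definition 1.1.** A design $s$ *robustly dominates* $s'$, written $s\trianglerighteq s'$, if for every $0\le\tau\le s$ there is $0\le\tau'\le s'$ with

$$|\tau'|\le|\tau|\qquad\text{and}\qquad\Sigma(s-\tau)\succeq\Sigma(s'-\tau').$$

**Theorem 1.2** (main). *For every $\pi\in\mathcal C_k$ there is $\hat s\in\{0,1\}^n$ such that*

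$$\hat s\trianglerighteq\pi\qquad\text{and}\qquad|\hat s|\le k+C(\sqrt{pk}+p).$$

Nothing is assumed about $n$, the ranks of the $M_i$, or their conditioning. Under a hard budget the theorem reads as follows.

**Corollary 1.3.** *Let $\varepsilon\in(0,1/3]$, $k\ge Cp/\varepsilon^2$ and $\pi\in\mathcal C_k$. There is a single $\hat s\in\mathcal S_k$ such that:*

1. *$F_{(1-\varepsilon)t}(\hat s)\le F_t(\pi)/(1-\varepsilon)$ for every $t\ge0$ and every $f$ satisfying (A1) and (A2);*
2. *$\sum_i\hat s_i\,\psi(\langle A,M_i\rangle)\ge(1-\varepsilon)\sum_i\pi_i\,\psi(\langle A,M_i\rangle)$ for every $A\succeq0$ and every nondecreasing concave $\psi$ with $\psi(0)=0$.*

With $A=\theta\theta^\top$ and $v=\langle x_i,\theta\rangle$, part 2 covers $|v|^r$ for all $0<r\le2$, the Hamming loss $\mathbf 1[v\ne0]$, and the Huber, Cauchy and Tukey losses at every scale.

We give two algorithmic versions. The first keeps the entire guarantee.

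**Theorem 1.4.** *Suppose $M_i=x_ix_i^\top$, and let $\ell=\log(k+p+1)$. Given $\pi\in\mathcal C_k$, a randomized polynomial-time algorithm outputs $\hat s\in\{0,1\}^n$ that, with probability at least $0.99$, satisfies*

$$\hat s\trianglerighteq\pi\qquad\text{and}\qquad|\hat s|\le k+C(\sqrt{pk\ell}+p\ell).$$

*In particular, it finds the design of Corollary 1.3 when $k\ge Cp\log(p/\varepsilon)/\varepsilon^2$.*

The second keeps the optimal size. It applies to any objective $F:[0,1]^n\to(0,\infty]$ with these properties:

- (B1) $F(s)\le F(s')$ whenever $s\trianglerighteq s'$;
- (B2) $F(\lambda s)\le F(s)/\lambda$ for $\lambda\in(0,1)$;
- (B3) two continuous problems are solvable in time polynomial in the input size and $1/\delta$. The first is to find the value and a solution of $\min_{\mathcal C_k}F$ to relative error $\delta$. The second is to minimize $\langle c,y\rangle+\Lambda\max\{F(y),v\}$ to additive error $\delta$ over $y\in[0,1]^n$ with some coordinates fixed, given $c$ and $\Lambda,v>0$.

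**Theorem 1.5.** *Let $F$ satisfy (B1)–(B3) with $0<\min_{\mathcal C_k}F<\infty$. If $\varepsilon\in(0,1/3]$ and $k\ge Cp/\varepsilon^2$, one can find in expected polynomial time*

$$\hat s\in\mathcal S_k\qquad\text{with}\qquad F(\hat s)\le(1+5\varepsilon)\min_{\mathcal C_k}F.$$

Besides the classical criteria, this covers

$$F(s)=\max_{j}\Big(\min_{\theta\in\Theta_j}\sum_i s_i\,\phi(\langle x_i,\theta\rangle)\Big)^{-1}$$

and its analogue with a sum over $j$. Here the $\Theta_j$ are any listed polyhedra and $\phi$ is the absolute or Huber loss. Property (B1) follows from Proposition 2.2 below. The ellipsoid method gives (B3), because $F$ is convex and the inner problems are linear or convex quadratic programs.

*Remark 1.6.* Corollary 1.3 is tight in three respects.

- The budget $\Omega(p/\varepsilon^2)$ is necessary already for $t=0$ and E-optimality [19].
- The loss $|v|^r$ with $r>2$ requires $\Omega_r(p^{r/2})$ points.
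- A two-sided version of part 2 can require all $n$ points, even if $p=1$ and weights are allowed.

Appendix A.2 gives the last two examples.

*Remark 1.7.* For the objective (1.1), our results round a given $\pi$. We do not claim to optimize $F_t$: deciding whether $F_t(s)$ is finite is already coNP-hard [11].

## 1.3 Overview of Techniques

By duality, robust domination is a family of linear inequalities. They are indexed by the cone $\mathcal K$ generated by the vectors $(\min\{\langle A,M_i\rangle,1\})_i$. Truncation removes the matrix structure on which the regret analysis of [1] rests, and $\mathcal K$ can have dimension $n$ even when $p=1$.

We round by assigning random prices $1\pm\gamma$ to the points and buying a cheapest design that dominates the current one. By complementary slackness, a point stays fractional only if a certain vector of $\mathcal K$ reproduces its price. If $\mathcal K$ cannot fit random signs, a constant fraction of the points become integral.

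The main step is a *transfer lemma*: truncating any cone of nonnegative vectors, and generating a new cone from the result, increases its ability to fit random signs by at most a constant factor. To prove it we view an element of the new cone as the intensity of a Poisson process on the old one. The sum of the process lies in the old cone. Its Laplace transform recovers smooth losses, and a second Poisson process recovers the kink of $\min\{x,1\}$.

## 1.4 Related Work

| paper | unweighted? | what is preserved | budget | poly-time? |
|---|---|---|---|---|
| Allen-Zhu et al. [1] | Yes | information matrix | $p/\varepsilon^2$ | Yes |
| Jambulapati et al. [10] | No | a given loss, on a range of scales | $p/\varepsilon^2$ times logarithms | Yes |
| Reis–Rothvoss [23] | No | absolute loss | $p/\varepsilon^2$ | No |
| **Corollary 1.3** | **Yes** | **all deletions and concave losses** | $p/\varepsilon^2$ | see Theorem 1.5 |
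| **Theorem 1.4** | **Yes** | **all deletions and concave losses** | $p\log(p/\varepsilon)/\varepsilon^2$ | **Yes** |

Table 1: Constants are omitted. The weighted results are two-sided, and the others are one-sided.

Without deletions, sharper bounds for particular criteria appear in [14, 15, 19]. Deletion-robust submodular maximization [20] gives constant-factor approximations for one objective and a prescribed number of deletions. Coresets that tolerate corruption or outliers are studied in [9, 22].

Linear-size sparsification began with [3] and has recently reached $\ell_1$ norms [23], abelian Cayley graphs [2], and simultaneous equal-weight discretization of $L_r$ norms for $0<r\le2$ [27]. By Remark 1.6, no two-sided theorem with a size independent of $n$ can cover our class of losses. Closest in form to Theorem 1.2 is the result of Oveis Gharan and Sahami [21]. For a binary linear code of dimension $p$, they show that $n/2+O(\sqrt{np})$ coordinates can retain half the weight of every codeword.

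Several of our ingredients are borrowed. Rounding with a random linear objective is in the spirit of Eldan and Singh [6]. Repeated halving combined with the contraction principle goes back to Talagrand [24]. The duality between trimmed and truncated sums is classical, and is used for coresets in [9]. Claim 2.3 is the volumetric spanner construction of [4], and setting aside layers of spanners before sampling follows Koutis and Xu [12].

# 2 Rounding via Random Prices

Theorems 1.2 and 1.5 both follow from one statement.

**Theorem 2.1** (rounding). *Let $P:[0,1]^n\to[0,\infty]$ satisfy $P(s)\le P(s')$ whenever $s\trianglerighteq s'$. Let $\pi\in[0,1]^n$ and $V=|\pi|+P(\pi)<\infty$. Then Algorithm 1 returns $\hat s\in\{0,1\}^n$ with*

$$|\hat s|+P(\hat s)\le V+C(\sqrt{pV}+p).$$

*In expectation it makes $O(\log n)$ minimizations of $P$ plus a linear function, each to additive error $1/\mathrm{poly}(n)$. The remaining work is polynomial.*

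*Proof of Theorem 1.2.* Let $P(s)=0$ if $s\trianglerighteq\pi$, and $P(s)=\infty$ otherwise. This is monotone because $\trianglerighteq$ is transitive. ∎

*Proof of Theorem 1.5.* Compute $\pi\in\mathcal C_k$ and $v_0$ with $F(\pi)\le v_0\le(1+\varepsilon)\min_{\mathcal C_k}F$. Put $v=v_0/(1-\varepsilon)$ and

$$P(y)=(k/\varepsilon)\max\{F(y)/v-1,\,0\}.$$

By (B2), $P((1-\varepsilon)\pi)=0$. Starting from this point, Theorem 2.1 gives

$$|\hat s|+P(\hat s)\le(1-\varepsilon)k+C(\sqrt{pk}+p)\le k.$$

Hence $\hat s\in\mathcal S_k$ and $F(\hat s)\le(1+\varepsilon)v$. Finally, $(1+\varepsilon)^2/(1-\varepsilon)\le1+5\varepsilon$. ∎

## 2.1 The Truncation Trick

For $A\succeq0$ let $g_i(A)=\min\{\langle A,M_i\rangle,1\}$. Let $\mathcal K\subseteq\mathbb R^n_{\ge0}$ be the set of finite nonnegative combinations of the vectors $g(A)$.

**Proposition 2.2.** *$s\trianglerighteq s'$ if and only if $\langle s,g\rangle\ge\langle s',g\rangle$ for all $g\in\mathcal K$.*

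*Proof.* For $A\succeq0$ write $u_i=\langle A,M_i\rangle$.

Suppose $s\trianglerighteq s'$. Take $\tau_i=s_i\mathbf 1[u_i>1]$ and a matching $\tau'$. Then

$$\langle s,g(A)\rangle=\langle s-\tau,u\rangle+|\tau|\ge\langle s'-\tau',u\rangle+|\tau'|\ge\langle s',g(A)\rangle.$$

Conversely, fix $0\le\tau\le s$, and let $\tau'$ range over $0\le\tau'\le s'$ with $|\tau'|\le|\tau|$. Note that $\min\{u,\lambda\}\in\mathcal K$ for $\lambda\ge0$. By linear programming duality and the hypothesis,

$$\min_{\tau'}\langle s'-\tau',u\rangle=\max_{\lambda\ge0}\big(\langle s',\min\{u,\lambda\}\rangle-\lambda|\tau|\big)\le\max_{\lambda\ge0}\big(\langle s,\min\{u,\lambda\}\rangle-\lambda|\tau|\big)\le\langle s-\tau,u\rangle.$$

So for each $A\succeq0$ of trace one, some $\tau'$ satisfies $\langle A,\Sigma(s-\tau)-\Sigma(s'-\tau')\rangle\ge0$. By the minimax theorem, one $\tau'$ works for all such $A$. ∎

*Proof of Corollary 1.3.* Theorem 1.2 applied to $(1-\varepsilon)\pi$ gives $\hat s\in\mathcal S_k$ with $\hat s\trianglerighteq(1-\varepsilon)\pi$. By (A1) and (A2),

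$$F_{(1-\varepsilon)t}(\hat s)\le F_{(1-\varepsilon)t}((1-\varepsilon)\pi)\le F_t(\pi)/(1-\varepsilon).$$

On finitely many arguments, $\psi$ agrees with its piecewise linear interpolant. That interpolant is a nonnegative combination of functions $\min\{\cdot,\lambda\}$, so part 2 follows from Proposition 2.2. ∎

We also need the following claim, proved in Appendix A.1.

**Claim 2.3** (spanners). *Given $Y\subseteq[n]$, one can find in polynomial time a set $B\subseteq Y$ with $|B|\le3p$ and $M_i\preceq\Sigma(B)$ for all $i\in Y$. Consequently $g_i\le\sum_{b\in B}g_b$ for all $i\in Y$ and $g\in\mathcal K$.*

## 2.2 Rademacher Complexity of Truncated Cones

For a bounded family $v$ of vectors in $\mathbb R^N$, let $\mathcal R(v)=\mathbb E\sup\sum_i\sigma_iv_i$. The supremum is over the family, and the $\sigma_i$ are independent uniform signs. We use four standard facts.

- (R1) $\mathcal R$ is unchanged by translation and by taking the closed convex hull. It is absolutely homogeneous, and subadditive under sums and integrals of families.
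- (R2) *Contraction* [17]. For 1-Lipschitz $\varphi_i$ and any bounded function $b$ of the family's index,
$$\mathbb E\sup\Big[b+\sum_i\sigma_i\varphi_i(v_i)\Big]\le\mathbb E\sup\Big[b+\sum_i\sigma_iv_i\Big].$$
- (R3) *Vector contraction* [16]. If $\Phi:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz and the families $v^1,\dots,v^d$ have a common index, then $\mathcal R(\Phi(v^1,\dots,v^d))\le\sqrt2L\sum_a\mathcal R(v^a)$.
- (R4) Indicator vectors of a set system of VC dimension $d$ have $\mathcal R\le C\sqrt{Nd}$ [5, Chapter 13].

For a convex cone $\mathcal U\subseteq\mathbb R^N_{\ge0}$ containing $0$, define

$$\rho(\mathcal U)=\mathcal R\big(\{\min\{u,1\}:u\in\mathcal U\}\big).$$

**Lemma 2.4** (main transfer lemma). *Let $\mathcal U'$ be the convex cone generated by $\{\min\{u,1\}:u\in\mathcal U\}$. Then $\rho(\mathcal U')\le C\rho(\mathcal U)$.*

**Lemma 2.5.** *For any $N$ PSD matrices $M_i$ of order $p$, the cone $\mathcal U=\{(\langle A,M_i\rangle)_i:A\succeq0\}$ satisfies $\rho(\mathcal U)\le C\sqrt{Np}$.*

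The proofs are in Sections 2.4 and 2.5. Together they give a constant $C_1\ge1$ such that the restriction $\mathcal K_I$ of $\mathcal K$ to any $I\subseteq[n]$ satisfies

$$\rho(\mathcal K_I)\le C_1\sqrt{|I|\,p}.\tag{2.1}$$

## 2.3 Our Pricing Algorithm

**Algorithm 1** (rounding by random prices)

1. Set $w\leftarrow\pi$ and $I\leftarrow[n]$.
2. While $N:=|I|>(96C_1)^2p$:
   - (a) Put $\gamma=48C_1\sqrt{p/N}$ and $\delta=\gamma/(4n)$. Draw signs $\sigma_i$ and set $c_i=1+\gamma\sigma_i$ for $i\in I$.
   - (b) Find $y\in[0,1]^n$, equal to $w$ outside $I$, that minimizes $\sum_{i\in I}c_iy_i+P(y)$ to within $\delta$.
   - (c) Let $J$ consist of the $\lceil N/4\rceil$ indices of $I$ with the smallest $d_i=\min\{y_i,1-y_i\}$.
   - (d) If $\sum_{i\in J}d_i\le1/n$, *accept*: set $w\leftarrow y$ and $I\leftarrow I\setminus J$.
3. Let $Z=\{i\notin I:w_i<1/2\}$, and let $B$ be a spanner of $Z$. Return the set $\hat s=([n]\setminus Z)\cup B$.

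Here and in Section 3, $\gamma$ may be rounded up slightly to a rational number.

**Lemma 2.6.** *Each iteration accepts with probability at least $1/2$.*

*Proof.* All sums are over $I$. Consider any $y'\in[0,1]^n$ that agrees with $y$ outside $I$ and satisfies $y'\trianglerighteq y$. Then $P(y')\le P(y)<\infty$, so $\langle c,y'\rangle\ge\langle c,y\rangle-\delta$. By Proposition 2.2 this says

$$\min_{y'\in[0,1]^I}\ \sup_{g\in\mathcal K_I}\big[\langle c,y'\rangle+\langle g,y-y'\rangle\big]\ge\langle c,y\rangle-\delta.$$

The cube is compact and the bracket is affine in each argument, so the minimum and supremum can be exchanged. Hence some $g\in\mathcal K_I$ satisfies $\langle g,y\rangle-\sum_i(g_i-c_i)_+\ge\langle c,y\rangle-2\delta$. Rearranging gives

$$\sum_i|g_i-c_i|\,d_i\le\sum_i\big[(c_i-g_i)_+\,y_i+(g_i-c_i)_+(1-y_i)\big]\le2\delta.\tag{2.2}$$

Let $\operatorname{cl}$ denote clipping to $[-\gamma,\gamma]$, and put

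$$D(\sigma)=\sup_{h\in\mathcal K_I}\sum_i\sigma_i\operatorname{cl}(h_i-1).$$

The quantity $\operatorname{cl}(x-1)+\gamma$ is a 1-Lipschitz function of $\min\{x,2\}$ and vanishes at $x=0$. So $D+\gamma\sum_i\sigma_i$ is nonnegative, and by (R2) and (2.1) its mean is at most $2C_1\sqrt{Np}$. Therefore

$$\mathbb E\max\{D,0\}\le2C_1\sqrt{Np}+\gamma\sqrt N\le\gamma N/16.$$

With probability at least $1/2$ we thus have $D\le\gamma N/8$. Assume this, and let $E=\{i:|g_i-c_i|\le\gamma/2\}$. The term $\sigma_i\operatorname{cl}(g_i-1)$ is at least $\gamma/2$ on $E$ and at least $-\gamma$ elsewhere. Hence $|E|/2-(N-|E|)\le N/8$, that is, $|E|\le3N/4$.

By (2.2), the at least $\lceil N/4\rceil$ indices outside $E$ have $\sum d_i\le4\delta/\gamma=1/n$. So the iteration accepts. ∎

*Proof of Theorem 2.1.* Each accepted iteration multiplies $N$ by at most $3/4$. With Lemma 2.6 this bounds the expected number of iterations.

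Let $\Psi(w)=|w|+P(w)$, and let $\Psi^*$ be its largest value during the run. Since $w$ is a candidate in step (b), an accepted iteration gives

$$\Psi(y)\le\Psi(w)+\gamma\sum_{i\in I}(w_i+y_i)+\delta\le\Psi(w)+2\gamma\min\{N,\Psi^*\}+\delta.$$

The terms $\sqrt{p/N}\min\{N,\Psi^*\}$ decay geometrically on both sides of $N=\Psi^*$. Summing yields $\Psi^*\le V+C\sqrt{p\Psi^*}+1$, and therefore $\Psi^*\le V+C(\sqrt{pV}+p)$.

A coordinate never changes after it leaves $I$. So at the end $\sum_{i\notin I}\min\{w_i,1-w_i\}\le1$, and in particular $\sum_{i\in Z}w_i\le1$. Claim 2.3 now gives $\sum_{i\in Z}w_ig_i\le\sum_{b\in B}g_b$ for all $g\in\mathcal K$. Thus $\hat s\trianglerighteq w$ and $P(\hat s)\le P(w)$. Finally,

$$|\hat s|\le|w|+1+|I|+3p\le|w|+Cp.\qquad∎$$

## 2.4 Main Transfer Lemma: Proof of Lemma 2.4

Write $\rho=\rho(\mathcal U)$. Let $\mu$ range over the finite, finitely supported, nonnegative measures on $\mathcal U$. For a function $\chi$, let $\mu[\chi]$ be the vector with entries $\int\chi(u_i)\,d\mu(u)$. Define

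$$g(\mu)=\mu[\min\{x,1\}],\qquad m(\mu)=\mu[1-e^{-x}].$$

The vectors $g(\mu)$ are exactly the elements of $\mathcal U'$, and $m(\mu)\le g(\mu)$.

Call a family *tame* if its entries are bounded by $C$ and its Rademacher complexity is at most $C\rho$. Call a function $\chi$ *good* if there is a tame family $Z^\chi(\mu)$ such that

$$Z^\chi_i(\mu)=\mu[\chi]_i\qquad\text{whenever }m_i(\mu)\le2.$$

We show that $\min\{x,1\}$ is good, and then deduce the lemma. For a finite multiset $\Pi$ of elements of $\mathcal U$, write $U=\sum_{u\in\Pi}u$. Since $\mathcal U$ is a convex cone, $U\in\mathcal U$.

**Step 1: exponentials.** Suppose $|\Phi'(x)|\le Le^{-x}$ on $[0,\infty)$. Split $\Phi-\Phi(0)$ into its increments over the intervals $[j-1,j]$. The $j$-th increment is an $Le^{-(j-1)}$-Lipschitz function of $\min\{x,j\}=j\min\{x/j,1\}$. Hence

$$\mathcal R(\Phi(\mathcal U))\le L\rho\sum_{j\ge1}je^{-(j-1)}\le3L\rho.\tag{2.3}$$

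Let $z\in\mathbb C$ have real part $1$, and put $H_z(\mu)=\mu[1-e^{-zx}]$. If $\Pi$ is a Poisson process of intensity $a\mu$, its Laplace functional [13] gives

$$\mathbb E\,e^{-zU}=\exp(-aH_z(\mu)).$$

By (2.3) and (R1), the real and imaginary parts of this family have complexity at most $3|z|\rho$. Taking $z=a=1$ shows that $e^{-m(\mu)}$ is tame.

Now take $a=1/(8|z|)$. Since $|1-e^{-zx}|\le|z|(1-e^{-x})$, we have $|aH_z(\mu)_i|\le1/4$ whenever $m_i(\mu)\le2$. Let $\operatorname{Lg}:\mathbb C\to\mathbb C$ be a bounded Lipschitz extension of the principal logarithm on $\{|w-1|\le1/2\}$, and put

$$\widetilde H_z(\mu)=-8|z|\operatorname{Lg}\big(\exp(-aH_z(\mu))\big).$$

This equals $H_z(\mu)$ at the coordinates where $m_i(\mu)\le2$. Its entries are bounded by $C|z|$. By (R3), its real and imaginary parts have complexity at most $C|z|^2\rho$.

**Step 2: smooth functions.** Let $\chi$ be smooth on $[0,\infty)$, with $\chi(0)=0$ and $\chi(x)=\chi_\infty$ for large $x$. The function $e^x(\chi_\infty-\chi(x))$ extends to a smooth, compactly supported function on $\mathbb R$. It therefore equals $\int c(\omega)e^{-\mathbf i\omega x}d\omega$ for a rapidly decreasing $c$. Evaluating at $x=0$ gives $\int c=\chi_\infty$, so

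$$\chi(x)=\int c(\omega)\big(1-e^{-(1+\mathbf i\omega)x}\big)\,d\omega\qquad(x\ge0).$$

Set $Z^\chi=\operatorname{Re}\int c(\omega)\widetilde H_{1+\mathbf i\omega}\,d\omega$. This family is tame because $\int|c(\omega)|(1+\omega^2)\,d\omega<\infty$. So $\chi$ is good. The constants depend on $\chi$, and we use only two fixed choices.

**Step 3: the kink.** Fix a smooth $\zeta$ that equals $1$ for $x\le9/8$ and $0$ for $x\ge5/4$. Then $\min\{x,1\}=\psi_0(x)+\psi_1(x)$, where

$$\psi_0(x)=x-(1-\zeta(x))(x-1)_+,\qquad\psi_1(x)=-\zeta(x)(x-1)_+.$$

By Step 2, $\psi_0$ is good. The function $\psi_1$ is Lipschitz and vanishes outside $(1,5/4)$.

Fix a smooth, eventually constant $\chi$ with $0\le\chi(x)\le x$, such that $\chi=0$ on $[0,3/4]$ and $\chi(x)=x$ on $[1,3/2]$. Let $\kappa(x)=(1-4|x|)_+$. A finite multiset $\Pi$ is itself a measure, so $Z=Z^\chi(\Pi)$ is defined. We claim that for every $\Pi$ and $i$,

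$$\sum_{u\in\Pi}\psi_1(u_i)\,\kappa(U_i-u_i)=\psi_1(Z_i)\,\kappa\big(\min\{U_i,2\}-Z_i\big).\tag{2.4}$$

If $U_i\ge3/2$, both sides vanish by the supports of $\psi_1$ and $\kappa$, whatever the value of $Z_i$.

If $U_i<3/2$, then $m_i(\Pi)\le U_i\le2$, so $Z_i=\sum_{u\in\Pi}\chi(u_i)$. At most one of the $u_i$ exceeds $3/4$. Hence $Z_i=\chi(x)$, where $x$ is the largest $u_i$ (or $0$ if $\Pi$ is empty). If $x\ge1$ then $Z_i=x$ and the two sides agree. If $x<1$ then both vanish. This proves (2.4).

The right side of (2.4) is a bounded Lipschitz function of the tame families $Z$ and $\min\{U,2\}$. By (R3) it is tame as a family indexed by $\Pi$.

Now let $\Pi$ be Poisson with intensity $\mu/20$. Let $X(\mu)$ be the expectation of (2.4), and let $Y(\mu)=\mathbb E\,\kappa(U)$. Both families are tame by (R1) and (R2). The Mecke formula [13] states that a Poisson process of intensity $\nu$ satisfies $\mathbb E\sum_{u\in\Pi}G(u,\Pi-\delta_u)=\int\mathbb E\,G(u,\Pi)\,d\nu(u)$. Applied to the left side of (2.4), it gives

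$$X_i(\mu)=\tfrac1{20}\,\mu[\psi_1]_i\,Y_i(\mu).$$

For $x\ge0$ we have $\kappa(x)\ge1-5(1-e^{-x})$. So whenever $m_i(\mu)\le2$,

$$Y_i(\mu)\ge1-5\big(1-e^{-m_i(\mu)/20}\big)\ge1/2.$$

Thus $Z^{\psi_1}=20X/\max\{Y,1/2\}$, which is tame by (R3), shows that $\psi_1$ is good.

**Step 4: the remaining coordinates.** The family $\tilde g=Z^{\psi_0}+Z^{\psi_1}$ is tame, and it equals $g$ wherever $m\le2$. Since $m\le g$, at every coordinate

$$\min\{g,1\}=\max\big\{\min\{\tilde g,1\},\ \min\{m,1\}\big\}.$$

Here $\min\{m,1\}$ is a Lipschitz function of the tame family $e^{-m}$. A last application of (R3) gives $\rho(\mathcal U')\le C\rho$. ∎

## 2.5 Quadratic Forms: Proof of Lemma 2.5

Let $\xi\sim\mathcal N(0,A)$, and put $Q_i=\xi^\top M_i\xi$ and $d_i(\lambda)=\Pr[Q_i>\lambda]$. Then

$$u_i:=\langle A,M_i\rangle=\int_0^\infty d_i(\lambda)\,d\lambda.$$

The variable $Q_i$ is distributed as $u_i$ times a convex combination of squared standard normals, so $\mathbb EQ_i^4\le105u_i^4$. Define

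$$\eta(\lambda)=\min\{1,105\lambda^{-4}\},\qquad\tilde u_i=\int_0^\infty\min\{d_i(\lambda),\eta(\lambda)\}\,d\lambda.$$

If $u_i\le1$, Markov's inequality gives $\tilde u_i=u_i$. If $u_i>1$, comparison with the covariance $A/u_i$ gives $\tilde u_i\ge1$. Hence $\min\{u,1\}=\min\{\tilde u,1\}$, and

$$\rho(\mathcal U)\le\int_0^\infty\mathcal R\big(\min\{d(\lambda),\eta(\lambda)\}\big)\,d\lambda.\tag{2.5}$$

Fix $\lambda$ and let $r=\lfloor1/\eta\rfloor$. The map $d\mapsto1-(1-d)^r$ is increasing, with derivative at least $r/e$ on $[0,\eta]$. So $\min\{d_i,\eta\}$ is an $(e/r)$-Lipschitz function of

$$1-(1-d_i)^r=\Pr\Big[\max_{a\le r}\xi_a^\top M_i\xi_a>\lambda\Big],$$

where the $\xi_a$ are independent copies of $\xi$. This vector is an average of indicators of sets $\{i:\max_a\xi_a^\top M_i\xi_a>\lambda\}$.

By Warren's theorem [26], $q\ge p$ quadratic polynomials in $p$ variables have at most $(Cq/p)^p$ sign patterns. Our sets therefore induce at most $(Cq/p)^{pr}$ subsets on any $q$ indices, so their VC dimension is at most $Cpr\log(2r)$. By (R1), (R2) and (R4), the integrand in (2.5) is at most

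$$C\sqrt{Np\log(2r)/r}\le C\sqrt{Np}\;\eta(\lambda)^{1/3}.$$

Since $\eta^{1/3}$ is integrable, the lemma follows. ∎

# 3 Rounding Without an Oracle

We now prove Theorem 1.4, so $M_i=x_ix_i^\top$ throughout. We discard the zero vectors. The all-ones vector then belongs to $\mathcal K$.

## 3.1 The Layering Algorithm

The minimization in Algorithm 1 is replaced by a random step. The next lemma shows that the step is safe once enough spanners have been set aside.

**Lemma 3.1** (main layering lemma). *Let a set $I$ of $N\ge2$ indices be partitioned into $B_1,\dots,B_L$ and $J$. Suppose $M_j\preceq\Sigma(B_l)$ for all $j\in J$ and all $l$. Fix $a\in[0,1]^J$ and let $\gamma_0=C_2\sqrt{\log N/L}$, for a large absolute constant $C_2$. With probability at least $1-N^{-2}$,*

$$\sum_{j\in J}\sigma_ja_jg_j\le\gamma_0\sum_{i\in I}g_i\qquad\text{for all }g\in\mathcal K.$$

**Algorithm 2** (rounding by layers)

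Start from $w=\pi$. While the number $N$ of fractional coordinates exceeds $N_0=Cp\log(2p)$, repeat the following round.

1. Put $b=\min\{1,2|w|/N\}$ and $\gamma=14C_2\sqrt{p\log N/N}$.
2. For each fractional coordinate with $w_i\le b$, set $w_i\leftarrow\min\{1,w_i+\gamma b\}$. Let $I$ consist of those among them that remain below $1$. If $|I|\le N/4$, end the round.
3. Remove from $I$, one after another, $L=\lfloor|I|/(6p)\rfloor$ spanners of the remaining indices. Let $J$ be what is left.
4. For $j\in J$ put $a_j=\min\{w_j,1-w_j\}$. Draw signs $\sigma$ and set $w_j\leftarrow w_j-\sigma_ja_j$, using $-\sigma$ instead if that makes more coordinates integral.

At the end, round all fractional coordinates up.

*Proof of Theorem 1.4.* Choose the constant in $N_0$ large, so that $\gamma\le1$ and $L\ge N/(48p)$.

*Progress.* By Markov's inequality, step 2 treats at least $N/2$ coordinates. If the round ends there, at least $N/4$ of them became integral. Otherwise $|J|\ge|I|/2\ge N/8$. Each $j\in J$ becomes integral under $\sigma$ or under $-\sigma$, so step 4 fixes at least $N/16$ coordinates. There are thus $O(\log n)$ rounds, each taking polynomial time.

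*Domination.* In step 4 we have $a_j\le2b$ and $\gamma\ge2\gamma_0$. Apply Lemma 3.1 to $a/(2b)$, with both $\sigma$ and $-\sigma$. Except with probability $32N^{-2}$,

$$\Big|\sum_{j\in J}\sigma_ja_jg_j\Big|\le\gamma b\sum_{i\in I}g_i\qquad\text{for all }g\in\mathcal K.\tag{3.1}$$

Step 2 increased $\langle w,g\rangle$ by at least the right side. By Proposition 2.2, the new $w$ robustly dominates the old one. The failure probabilities of all rounds sum to less than $0.01$.

*Size.* By (3.1) with $g$ the all-ones vector, a round increases $|w|$ by at most $2\gamma bN=2\gamma\min\{N,2|w|\}$. Let $W$ be the largest value of $|w|$ between rounds. Summing over the geometrically decreasing $N$ gives

$$W\le k+C\sqrt{pW\log(W+2)}.$$

If $W\le2k$, this gives $W\le k+C\sqrt{pk\ell}$. Otherwise it gives $W\le Cp\log(2p)$. The final rounding adds at most $N_0$. For the last assertion of the theorem, run the algorithm on $(1-\varepsilon)\pi$. ∎

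## 3.2 Main Layering Lemma: Proof of Lemma 3.1

We first treat rank-one matrices. For $\theta\in\mathbb R^p$ write $v_i=\langle x_i,\theta\rangle$ and $g_i=\min\{v_i^2,1\}$. We show that

$$\Pr\Big[\exists\theta:\ \sum_J\sigma_ja_jg_j>\tfrac{\gamma_0}{12}\sum_Ig_i\Big]\le N^{-4}.\tag{3.2}$$

If $\theta$ satisfies the strict inequality and $\max_Jv_j^2<1$, scale it up until $\max_Jv_j^2=1$. The left side grows quadratically and the right side at most quadratically, so the inequality persists. We may therefore assume $\max_Jg_j=1$.

Each layer then has $\sum_{B_l}g_i\ge1$, so $\sum_Ig_i\ge L$. Choose a power of two $t\ge1$ such that $m=Lt$ satisfies $m/2<\sum_Ig_i\le m$.

**Step 1: sorting the vectors $\theta$ into types.** Some layer $B$ has $\sum_Bg_b\le t$. For each $j\in J$ fix $\alpha_j\in\mathbb R^B$ with $x_j=\sum_b\alpha_{jb}x_b$ and $\|\alpha_j\|_2\le1$. This is possible because $x_jx_j^\top\preceq\Sigma(B)$. With $z=(v_b)_{b\in B}$ we have $v_j=\langle\alpha_j,z\rangle$.

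Let $T=\{b\in B:|v_b|>1\}$. Write $z=z_T+z'$, where $z_T$ is supported on $T$ and $z'$ on $B\setminus T$. Then $|T|\le t$ and $\|z'\|_2^2\le t$.

We approximate $z'$ by the perceptron rule. Start from $\tilde z=0$. While some $j\in J$ has $|\langle\alpha_j,z'-\tilde z\rangle|>1/4$, add $\pm\alpha_j/4$ to $\tilde z$, with the sign of this inner product. Each step decreases $\|z'-\tilde z\|_2^2$ by more than $1/16$, so there are at most $16t$ steps. At the end $v_j=q_j+r_j$, where

$$q_j=\langle\alpha_j,z_T+\tilde z\rangle,\qquad r_j=\langle\alpha_j,z'-\tilde z\rangle,\qquad|r_j|\le\tfrac14,\qquad\|z'-\tilde z\|_2^2\le t.$$

Let $H=\{j\in J:|q_j|>1/2\}$. On $H$ we have $g_j\ge1/16$, so $|H|\le16m$. On $J\setminus H$ we have $g_j=v_j^2$.

Call $(t,B,T,\tilde z,H)$ the *type* of $\theta$. For a given $t$ there are at most $N$ choices of $B$, $(N+1)^t$ choices of $T$, and $(2N+1)^{16t}$ choices of $\tilde z$. Once these are fixed, $q$ lies in an affine space of dimension at most $t$. Its upper and lower level sets then have VC dimension $O(t)$, so Sauer's lemma leaves $N^{O(t)}$ choices of $H$. In total there are $N^{O(t)}$ types with a given $t$.

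**Step 2: one type.** Fix a type and define a matrix on $\mathbb R^B$ by

$$Q=\sum_{j\in J\setminus H}\alpha_j\alpha_j^\top+L\cdot\operatorname{diag}(\mathbf 1_{B\setminus T}).$$

Every $\theta$ of this type has $z^\top Qz\le m+Lt=2m$. For $j\in J\setminus H$ let $\beta_j=(Q^{+})^{1/2}\alpha_j$, where $Q^+$ is the pseudoinverse. Then $v_j=\langle\beta_j,Q^{1/2}z\rangle$ and $\sum_j\beta_j\beta_j^\top\preceq\mathrm{Id}$.

The subspace $E=Q^{1/2}\mathbb R^{B\setminus T}$ has codimension at most $t$ in the range of $Q$. A unit vector $Q^{1/2}y$ with $y\in\mathbb R^{B\setminus T}$ has $\|y\|_2^2\le1/L$, and its inner product with $\beta_j$ is $\langle\alpha_j,y\rangle$. So the component of each $\beta_j$ in $E$ has squared norm at most $1/L$. The squared norms of the components orthogonal to $E$ sum to at most $t$.

Consequently all but $tL=m$ indices have $\|\beta_j\|_2^2\le2/L$. Add the exceptions to $H$. This gives a set $H'$, determined by the type, with $|H'|\le17m$.

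Outside $H'$ we use the matrix Khintchine inequality [25]: for symmetric matrices $X_j$ of order $d$,

$$\mathbb E\Big\|\sum_j\sigma_jX_j\Big\|\le\Big(2\log(2d)\,\Big\|\sum_jX_j^2\Big\|\Big)^{1/2}.$$

With suprema taken over the type, it yields

$$\mathbb E\sup\sum_{J\setminus H'}\sigma_ja_jg_j\le2m\,\mathbb E\Big\|\sum_{J\setminus H'}\sigma_ja_j\beta_j\beta_j^\top\Big\|\le Cm\sqrt{\log N/L}.$$

On $H'$, let $\bar q_j$ be $q_j$ clipped to $[-2,2]$. Then $g_j=\min\{(\bar q_j+r_j)^2,1\}$, which is a 2-Lipschitz function of $\bar q_j+r_j$. Since $\bar q_j+2=\int_{-2}^2\mathbf 1[q_j>\lambda]\,d\lambda$, fact (R4) gives $\mathcal R(\bar q)\le C\sqrt{|H'|t}$. Cauchy–Schwarz gives

$$\mathcal R(r)\le\sqrt t\;\mathbb E\Big\|\sum_{H'}\sigma_j\alpha_j\Big\|_2\le\sqrt{|H'|t}.$$

By (R2), the indices in $H'$ contribute at most $C\sqrt{mt}=Cm/\sqrt L$.

**Step 3: all types.** For one type, $\sup\sum_J\sigma_ja_jg_j$ is a convex function of $\sigma$. It is $\sqrt m$-Lipschitz, because $\sum_Ja_j^2g_j^2\le m$. Such a function exceeds its mean by $\lambda\sqrt m$ with probability at most $e^{-\lambda^2/8}$ [5, Theorem 6.10].

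Take $\lambda=C\sqrt{t\log N}$, and apply a union bound over the types and the $O(\log N)$ values of $t$. Except with probability $N^{-4}$, every type has supremum at most $Cm\sqrt{\log N/L}$. Since $m<2\sum_Ig_i$, this proves (3.2) for large $C_2$.

**Step 4: arbitrary rank.** Let $h(u)=\mathbb E\min\{uG^2,1\}$ for a standard normal $G$. This function is increasing and satisfies $h(u)\le\min\{u,1\}$. On $[0,1]$ we have $h'(u)\ge\mathbb E\,G^2\mathbf 1[|G|<1]>1/6$. So $\min\{u,1\}$ is a 6-Lipschitz function of $h(u)$.

The vector $h_i=h(x_i^\top Ax_i)$ is the average of $g(\theta\theta^\top)$ over $\theta\sim\mathcal N(0,A)$. Put

$$X=\sup_{A\succeq0}\Big[\sum_J\sigma_ja_jg_j(A)-\tfrac{\gamma_0}2\sum_Ig_i(A)\Big]\ \ge0.$$

Using $g(A)\ge h$, then (R2), and then (3.2), we obtain

$$\mathbb EX\le\mathbb E\sup_A\Big[6\sum_J\sigma_ja_jh_j-\tfrac{\gamma_0}2\sum_Ih_i\Big]\le6\,\mathbb E\sup_\theta\Big[\sum_J\sigma_ja_jg_j-\tfrac{\gamma_0}{12}\sum_Ig_i\Big]\le6N^{-3}.$$

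As $\gamma_0\ge12/N$, Markov's inequality gives $X\le\gamma_0/2$ with probability at least $1-N^{-2}$. On this event the lemma's inequality holds for each $g(A)$ with $\sum_Ig_i(A)\ge1$.

If $0<\sum_Ig_i(A)<1$, no coordinate in $I$ is truncated. Scaling $A$ until the sum equals $1$ multiplies both sides by the same factor, so the inequality holds here too. It is trivial when the sum is $0$, and it extends to $\mathcal K$ by linearity. ∎

# 4 Concluding Remarks and Open Questions

Up to a constant factor, rounding a design against every possible loss of observations needs the same budget as rounding it against none. Apart from the cleanup by Claim 2.3, Algorithm 1 uses the matrices only through Lemma 2.5, and the transfer lemma holds for every cone of nonnegative vectors. Two questions remain open.

**The logarithm.** Theorem 1.5 has the optimal size but serves one tractable objective. Theorem 1.4 serves all objectives but loses a logarithm and requires rank one. We do not know whether the design of Theorem 1.2 can always be found in polynomial time.

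**The constant.** We have not optimized $C$. Without deletions, and with repetitions allowed, E-optimal designs can be rounded with ratio $(1-\sqrt{(p-1)/k})^{-2}$ [14]. It is open whether robust domination forces a larger leading constant.

# Appendix A Missing Proofs

## A.1 Proof of Claim 2.3

If $|Y|\le3p$, take $B=Y$. Otherwise restrict all matrices to the range of $\Sigma(Y)$. Start from any $B$ of size $3p$ with $\Sigma(B)$ nonsingular. Such a set can be found greedily.

Suppose $M_i\not\preceq\Sigma(B)$. Then $i\notin B$, and passing to $B'=B\cup\{i\}$ more than doubles the determinant. The $3p+1$ numbers $\operatorname{tr}(\Sigma(B')^{-1}M_b)$, for $b\in B'$, sum to at most $p$, so one of them is below $1/3$. Remove that index. Since $\det(\mathrm{Id}-X)\ge1-\operatorname{tr}X$ for $0\preceq X\preceq\mathrm{Id}$, more than $2/3$ of the determinant remains.

Each exchange thus gains a factor of $4/3$. The logarithms of all nonzero determinants involved are polynomially bounded in the input length, so the process ends after polynomially many exchanges. The last assertion of the claim holds because $\min\{\cdot,1\}$ is monotone and subadditive. ∎

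## A.2 The Examples in Remark 1.6

**Faster growth.** This is the standard example of almost orthogonal vectors. Fix $r>2$ and let $n=\lfloor c_rp^{r/2}\rfloor$ for a small $c_r>0$. Two independent uniform unit vectors satisfy $\mathbb E|\langle x,x'\rangle|^r=O_r(p^{-r/2})$. Sampling $2n$ of them and discarding half gives $n$ unit vectors with $\sum_{j\ne i}|\langle x_i,x_j\rangle|^r\le1/10$ for every $i$.

Let $\pi_i=k/n$ and $|S|\le k\le n/2$. By averaging, some $j\notin S$ has $\sum_{i\in S}|\langle x_i,x_j\rangle|^r\le k/(5n)$. On the other hand, $\sum_i\pi_i|\langle x_i,x_j\rangle|^r\ge k/n$.

**Two-sided approximation.** Let $p=1$, $M_i=400^{-i}$ and $\pi_i=20^{i-n}$. For $A=400^j$, index $j$ contributes $\pi_j$ to $\langle\pi,g(A)\rangle$, and all other indices together contribute at most $2\pi_j/19$.

Suppose nonnegative weights $w$ reproduce these $n$ sums within a factor of $2$. The upper bounds force $w_i\le3\pi_i$ for all $i$. If $w_j=0$, the $j$-th sum is then at most $6\pi_j/19<\pi_j/2$, a contradiction. So $w$ has full support.
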